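\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\simby}{\sqsubseteq}
\newcommand{\step}[1]{\xrightarrow{#1}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\Eval}{\mathsf{Eval}}
\newcommand{\Next}{\mathsf{Next}}

\title{Quadratic Lower Bounds for Randomised Simulation Algorithms under Cryptographic Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We prove that no bounded-error randomised algorithm decides the simulation preorder or simulation equivalence on nondeterministic systems with $n$ states and $O(n)$ transitions in time $O(n^{2-\epsilon})$, unless there are natural proofs against circuits of exponential size. If one-way functions exist, then algorithms with this running time do barely better than guessing on an explicit family of systems with randomly labelled self-loops. The earlier quadratic bound assumes the Strong Exponential Time Hypothesis, which prescribes an exact exponent. Our assumptions ask only for superpolynomial hardness, yet they fix the exponent of simulation at two.
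\end{abstract}

\section{Introduction}

A state of a labelled transition system simulates another if it can answer every move of the other, and can keep doing so from the states reached. The notion goes back to Milner~\cite{Mil}. For $n$ states and $m\ge n$ transitions it can be decided in time $O(mn)$~\cite{BP,HHK}, which is quadratic on sparse systems.

Groote and Martens~\cite{GM} showed that time $O(n^{2-\epsilon})$ is impossible under the Strong Exponential Time Hypothesis (SETH). They used Wehar's reduction from satisfiability to the intersection of two automata~\cite{Weh}; see also~\cite{OW}. Cairo and Rizzi~\cite{CR} related simulation on dense systems to matrix multiplication. Such arguments obtain the exponent of simulation by postulating the exponent of another problem. These postulates are fragile: a recent preprint~\cite{OAI} announces a subexponential algorithm for satisfiability of any fixed clause width, which would refute SETH. We ask whether the quadratic bound follows from an assumption that mentions no exponent, whether it then holds for randomised algorithms, and whether it holds for random inputs.

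We answer all three questions positively. The first assumption we use, called NNP, is that there are no natural proofs, in the sense of Razborov and Rudich~\cite{RR}, against circuits of exponential size. It holds if some one-way function is secure against polynomial-size circuits. It also holds if polynomial-size circuits cannot factor all integers~\cite{ABK}. The second assumption is that some one-way function is secure against probabilistic polynomial time. A subexponential algorithm for satisfiability is not known to contradict either. For every $\epsilon>0$ we prove the following on the word RAM, both for the preorder and for the equivalence.
\begin{itemize}
\item Under NNP, no bounded-error randomised algorithm runs in time $O(n^{2-\epsilon})$ (Theorem~\ref{thm:worst} and Corollary~\ref{cor:eq}).
\item If one-way functions exist, there is a $\delta>0$ such that every randomised $O(n^{2-\epsilon})$-time algorithm is correct with probability at most $\frac12+n^{-\delta}$ on all large members of an explicit family of random instances (Theorem~\ref{thm:avg} and Corollary~\ref{cor:eq}). The family depends neither on $\epsilon$ nor on the one-way function. Its only randomness is a fair coin for the label of each of certain self-loops.
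\end{itemize}
The hard instances have two labels and out-degree at most two. For the preorder the simulated system is deterministic. The simulating system is not, so unlike~\cite{GM} we do not cover pairs of deterministic systems. We claim no implication between SETH and our assumptions.

Lower bounds inside P without a postulated exponent are known from the deterministic time hierarchy. Examples are pebble games~\cite{AIK,Ber} and, on multitape Turing machines, pushdown reachability~\cite{BM}. That method does not reach randomised algorithms. As far as we know it is open whether P is contained in bounded-error linear time on a RAM, and removing our assumptions would settle this. On average, tight bounds are known for artificial problems by diagonalisation~\cite{GGH}, and for algebraic problems under SETH and similar hypotheses~\cite{BRSV}.

Our argument is as follows. An instance with $n$ states can encode any deterministic computation of nearly $n^2$ steps. In particular, it can encode several runs of a subquadratic algorithm on other instances \emph{of the same size}. Nesting such runs costs no extra time, so an exponential search collapses to polynomial time. The obstacle is that a randomised algorithm may toss far more coins than an instance can store. We show that either coins with short descriptions suffice at every level of the nesting, or their failure is itself a natural proof.

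The encoding in Section~\ref{sec:enc} is a tool assembled from known ideas. Single-use memory and online routing come from the cyclic circuits of Heath, Kolesnikov and Ostrovsky~\cite{HKO} and Heath~\cite{Hea}. Fixed-point equations over addresses split into halves are used by Balasubramanian and Majumdar~\cite{BM}. The lower bounds are in Sections~\ref{sec:worst} and~\ref{sec:avg}. Applying a hypothetical algorithm to its own computations has precedents in~\cite{PP,Wil}, and trying compressible strings as coins is Kabanets' easy witness method~\cite{Kab}. Chen and Tell~\cite{CT} use cryptographic generators to save coins at little cost in time. The induction in Section~\ref{sec:avg} combines downward and random self-reducibility, as in~\cite{IW,TV}.

\section{Simulation encodes quadratic-time computations}\label{sec:enc}

In this section we turn a computation of about $4^h$ steps into a simulation problem with about $2^h$ states. We first fix the terminology.

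\begin{definition}
A \emph{labelled transition system} (LTS) has a finite set of states, an initial state, and transitions $s\step{a}s'$ with labels from a finite alphabet. It is \emph{deterministic} if no state has two outgoing transitions with the same label. A pair $(L,R)$ of LTSs is \emph{sparse} if the alphabet is $\bits$, all out-degrees are at most two, and $L$ is deterministic. Its size $n$ is its total number of states.
\end{definition}

\begin{definition}
A relation between states is a \emph{simulation} if, whenever it relates $s$ to $t$ and $s\step{a}s'$, it relates $s'$ to some $t'$ with $t\step{a}t'$. We write $s\simby t$ if some simulation relates $s$ to $t$, and $L\simby R$ if this holds for the initial states. States $s,t$ are \emph{simulation equivalent} if $s\simby t$ and $t\simby s$.
\end{definition}

Algorithms run on a RAM with $O(\log n)$-bit words. The instruction set is the usual one; it may be extended by finitely many operations whose circuits can be constructed in time polynomial in the word size. Randomised algorithms can toss fair coins. Time bounds hold for all outcomes of the coins, and \emph{bounded error} means error at most $1/3$ on every input. We always assume $0<\epsilon\le1$, which loses nothing.

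Throughout, $h$ is a sufficiently large integer and $\tO$ hides factors $h^{O(1)}$. A \emph{program} is a deterministic RAM program that is given $h$ and is run with word size $h^2$. Given the coins, it can emulate any fixed algorithm with $O(h)$-bit words with overhead $\tO(1)$.

Put $H=4^h$ and $d=2h+2$. A \emph{position} is a $d$-bit number $z$. We write $z=(u,v)$, where $u$ consists of the $h$ low bits and $v$ of the others. Bit $0$ is the least significant. Fix a program $\Pi$ with input $x=(x_u)_{u<2^h}\in\bits^{2^h}$ and a one-bit output. We first arrange that its computation consults each earlier configuration at most once.

\begin{lemma}\label{lem:history}
There are $w=h^{O(1)}$ and a Boolean circuit $\Delta$, computable in time $h^{O(1)}$, with the following property. For any $x$, define words $q_z\in\bits^w$ by
\[
q_0=0^w,\qquad q_{t+1}=\Delta(t,q_t,q_{a_t})\ \ (t<H-1),\qquad q_z=0^{w-1}x_u\ \ (z\ge H),
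\]
where $a_t$ is the position written in the first $d$ bits of $q_t$. Then $a_0,\dots,a_{H-1}$ are distinct, and each satisfies $a_t\le t$ or $a_t\ge H$. If $\Pi$ halts on $x$ within $4^h/h^3$ steps, the last bit of $q_{H-1}$ is its output.
\end{lemma}

\begin{proof}
Represent the memory of $\Pi$ by a binary trie of depth $h^2$. An inner node holds two pointers, a leaf holds a memory word, and the pointer $0$ stands for an all-zero subtree. Besides $a_t$, the word $q_t$ holds the control state and registers of $\Pi$, a pointer to the root, a buffer for one root-to-leaf path, some counters, and a field for one node. A pointer to the node in this field is the number $t$.

To access memory, read the nodes on the relevant path into the buffer, one per step, using their pointers as the values $a_t$. Then emit fresh copies of these nodes from the leaf upwards, one per step, with updated contents and pointers. This is done for loads as well as stores. The old copies become unreachable, so no node is read twice. An instruction takes $O(h^2)$ steps.

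Initially copy the input to memory, obtaining $x_u$ from position $2H+u$. A step $t>0$ that needs no read uses $a_t=H+t$. When $\Pi$ halts, idle and keep its output in the last bit. Each step is computed by a circuit of size $h^{O(1)}$. Loading the input and executing $4^h/h^3$ instructions takes $O(h^2(2^h+4^h/h^3))<H-1$ steps.
\end{proof}

Next we route \emph{request} $t<H$ from position $t$ to position $a_t$, changing one bit at a time and without knowing later requests. For $0\le i\le d$ let
\[
z_i(t)=2^i\lfloor a_t/2^i\rfloor+\bigl|\{t'<t : \lfloor a_{t'}/2^i\rfloor=\lfloor a_t/2^i\rfloor\}\bigr|.
\]
As the $a_t$ are distinct, the second term is below $2^i$. So at level $i$, the requests destined for an aligned block of $2^i$ positions fill an initial part of that block in order of time. In particular $z_i$ is injective, $z_d(t)=t$ and $z_0(t)=a_t$. For $i\ge1$ and $0\le j\le i$, let $z_{i,j}(t)$ take its $j$ low bits from $z_{i-1}(t)$ and its other bits from $z_i(t)$. Then $z_{i,0}(t)=z_i(t)$ and $z_{i,i}(t)=z_{i-1}(t)$. The next lemma is the familiar packing property of butterfly networks.

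\begin{lemma}\label{lem:disjoint}
If $t<t'$ and $a_t,a_{t'}$ agree in bit $i-1$, then $z_{i,j}(t)\ne z_{i,j}(t')$.
\end{lemma}

\begin{proof}
Suppose they are equal. Then $z_i(t)$ and $z_i(t')$ agree from bit $j$ upwards, so they lie in the same block of size $2^i$ and $z_i(t')-z_i(t)<2^j$. This difference counts the requests in $[t,t')$ destined for that block. The difference $z_{i-1}(t')-z_{i-1}(t)$ counts those destined for the same half as $t$, so it lies strictly between $0$ and $2^j$. But it is divisible by $2^j$, since the $j$ low bits agree.
\end{proof}

We describe the computation by rules that derive values for \emph{cells} $N[z]$, where $N$ is one of $O(d^2)$ names. A rule applies only if the cells it reads have values. Below, $1\le i\le d$, $0\le j<i$ and $b\in\bits$.
\begin{enumerate}
\item $Q[0]:=0^w$, and $Q[z]:=0^{w-1}x_u$ for $z\ge H$. For $0<z<H$, $Q[z]:=\Delta(z-1,Q[z-1],\overline{P}_d[z-1])$.
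\item For $z<H$, $P_d[z]$ gets the first $d$ bits of $Q[z]$. For all $z$, $\overline{P}_0[z]:=Q[z]$.
\item $C_i[z]:=(0,0)$ if $2^i$ divides $z$. Otherwise $C_i[z]$ gets the pair $C_i[z-1]$ with component $b$ increased by one, where $b$ is bit $i-1$ of $P_i[z-1]$.
\item $W_{i,b,0}[z]:=(a,\,2^{i-1}\lfloor a/2^{i-1}\rfloor+c_b)$ if $P_i[z]=a$, bit $i-1$ of $a$ is $b$, and $C_i[z]=(c_0,c_1)$.
\item For $z'\in\{z,z\oplus2^j\}$: $W_{i,b,j+1}[z]:=(a,y)$ if $W_{i,b,j}[z']=(a,y)$ and $y,z$ agree in bit $j$.
\item $P_{i-1}[z]:=a$ if $W_{i,b,i}[z]=(a,y)$.
\item Each of rules 4--6 passes a request from a $P$- or $W$-cell $X$ to another such cell $Y$. Whenever it applies, $\overline{X}:=\overline{Y}$.
\end{enumerate}

\begin{lemma}\label{lem:rules}
The rules derive at most one value for each cell, and they derive $Q[z]=q_z$ for every $z$.
\end{lemma}

\begin{proof}
Consider the following partial assignment. The cells $Q[z]$ and $\overline{P}_0[z]$ have value $q_z$. The \emph{route} of request $t$ consists of the cells $P_i[z_i(t)]$, with value $a_t$, and the cells $W_{i,b,j}[z_{i,j}(t)]$, with value $(a_t,z_{i-1}(t))$, where $b$ is bit $i-1$ of $a_t$. The barred copies of these cells have value $q_{a_t}$. If all positions before $z$ in its block of size $2^i$ are occupied at level $i$, then $C_i[z]$ counts the requests at those positions according to bit $i-1$ of their destination.

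Routes are disjoint, by Lemma~\ref{lem:disjoint} and injectivity of $z_i$, so the assignment is well defined. It is closed under the rules. For rules 1--3 this is immediate. In rule 4 the second component is $z_{i-1}(t)$ by the meaning of $C_i$. Hence rules 4--6 lead from a cell on a route to the next cell on that route, and rule 7 copies $q_{a_t}$ back along it. So every derived value is the assigned one.

Rule 1 derives $Q[0]$ and all $Q[z]$ with $z\ge H$. Suppose $Q[0],\dots,Q[t]$ and the routes of all requests before $t$ have been derived. The positions before $z_i(t)$ in its block belong to earlier requests, so rule 3 derives every $C_i[z_i(t)]$. Thus the route of $t$ is derived. Since $a_t\le t$ or $a_t\ge H$, so is $\overline{P}_0[a_t]$. Rule 7 then gives $\overline{P}_d[t]$, and rule 1 gives $Q[t+1]$ if $t+1<H$.
\end{proof}

We now express the rules by monotone equations for predicates $p$ on positions. Each predicate has one equation. It is either
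\[
p(z)=p_0(z\oplus\mu_0)\vee p_1(z\oplus\mu_1)\quad\text{or}\quad p(z)=p_0(z\oplus\mu_0)\wedge p_1(z\oplus\mu_1)
\]
with constant masks $\mu_0,\mu_1$, or it is a \emph{test}. A test says that a given bit of $u$, a given bit of $v$, or the bit $x_u$ equals a given $\beta\in\bits$.

\begin{lemma}\label{lem:equations}
In time $h^{O(1)}$ one can construct such a system, with a predicate $p^*$, whose least solution makes $p^*(H-1)$ true if and only if the last bit of $q_{H-1}$ is $0$.
\end{lemma}

\begin{proof}
If $j$ is the lowest nonzero bit of $z$, then $z-1=z\oplus(2^{j+1}-1)$. After splitting rules by this $j$, there are $h^{O(1)}$ rules of the following form. The rule writes a cell $N[z]$ and reads at most three cells $N'[z\oplus\mu]$ with constant masks. A circuit of size $h^{O(1)}$ over $\{\wedge,\neg\}$ computes, from $z$, $x_u$ and the values read, whether the rule applies and what it writes.

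Introduce predicates $[N,k,\beta]$, meaning that $N[z]$ has a value whose bit $k$ is $\beta$. Introduce also $[g,\beta]$ for every gate $g$ of every rule. For an input gate this is a test or a shifted cell predicate. A negation swaps the two predicates of its argument. For $g=g'\wedge g''$ put $[g,1]=[g',1]\wedge[g'',1]$ and $[g,0]=[g',0]\vee[g'',0]$. Define $[N,k,\beta]$ as the disjunction, over the rules writing $N$, of: all cells read have values, the rule applies, and output bit $k$ is $\beta$. Here ``$N'$ has a value'' is $[N',0,0]\vee[N',0,1]$. Auxiliary predicates bring the equations into the required form.

By Lemma~\ref{lem:rules} cells have unique values. So the intended meaning of the cell predicates, propagated through the gates, is a solution. By induction on derivations, every solution contains it. Hence it is the least one, and we take $p^*=[Q,k,0]$ for the last bit $k$.
\end{proof}

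\begin{theorem}\label{thm:enc}
For every program $\Pi$, all large $h$ and all $x\in\bits^{2^h}$, one can construct in time $\tO(2^h)$ a sparse pair $(L_h(x),R_h)$ of size $n_h$, where $2^h\le n_h=\tO(2^h)$. The string $x$ enters only as the labels of $2^h$ self-loops. If $\Pi$ halts on $x$ within $4^h/h^3$ steps, then
\[
L_h(x)\simby R_h\iff \Pi\text{ outputs }1\text{ on }x.
\]
\end{theorem}

\begin{proof}
For each predicate $p$ of Lemma~\ref{lem:equations}, the left system has states $l(p,u)$ and the right system has states $r(p,v)$. The right system also has a state $\top$ with a loop for each label. For an equation with masks $\mu_0,\mu_1$, write $(u_k,v_k)=(u,v)\oplus\mu_k$. Note that $u_k$ depends only on $u$ and $v_k$ only on $v$. The transitions are as follows, for both $k\in\bits$.
\begin{itemize}
\item Disjunction: $l(p,u)\step{k}l(p_k,u_k)$ and $r(p,v)\step{k}r(p_k,v_k)$.
\item Conjunction, with new intermediate states:
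\begin{gather*}
l(p,u)\step{0}l'(p,u)\step{k}l(p_k,u_k),\\
r(p,v)\step{0}r_k(p,v)\step{k}r(p_k,v_k),\qquad r_k(p,v)\step{1-k}\top.
\end{gather*}
\item Test on $u$: $l(p,u)$ has a $0$-loop exactly if the test holds, and $r(p,v)$ has no transitions.
\item Test on $v$: $l(p,u)$ has a $0$-loop, and $r(p,v)$ has one exactly if the test fails.
\item Test $x_u=\beta$: all these tests share one left state for each $u$, with a loop labelled $x_u$. The state $r(p,v)$ has a loop labelled $1-\beta$.
\end{itemize}

We claim that $p(u,v)$ holds in the least solution exactly if $l(p,u)\not\simby r(p,v)$. For a test this is clear. For a disjunction, $l(p,u)\simby r(p,v)$ holds exactly if $l(p_k,u_k)\simby r(p_k,v_k)$ for both $k$. For a conjunction it holds exactly if this is so for some $k$. Thus non-similarity solves the equations, and so contains the least solution.

Conversely, take the pairs $(l(p,u),r(p,v))$ with $p(u,v)$ false in the least solution, the pairs $(l'(p,u),r_k(p,v))$ with $p_k(u_k,v_k)$ false, and all pairs with second component $\top$. The equations show that this is a simulation, which proves the claim.

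As initial states take $l(p^*,u)$ and $r(p^*,v)$ with $(u,v)=H-1$. Lemmas~\ref{lem:history} and~\ref{lem:equations} give the equivalence. There are $h^{O(1)}$ predicates, which gives the bounds on size and time.
\end{proof}

A universal program can execute a step of any other program in $h^{O(1)}$ steps, by keeping the simulated memory in a trie. For the rest of the paper let
\[
T=\lfloor 4^h/h^{c}\rfloor,
\]
with the constant $c$ so large that $h^2T$ simulated steps, together with $\tO(2^h)$ steps of bookkeeping, take at most $4^h/h^3$ steps.

\section{NNP implies that simulation has quadratic randomised complexity}\label{sec:worst}

In this section we turn a fast randomised algorithm for similarity into a natural proof. A string of length $2^m$ is identified with the truth table of a function of $m$ variables. Circuits have fan-in two and may use constants for free.

\begin{definition}[after~\cite{RR}]
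A \emph{natural property against size $2^{\delta m}$} is a family of circuits $N_m$ of size $2^{O(m)}$ such that, for all large $m$,
\begin{itemize}
\item $N_m$ accepts at least half of the strings of length $2^m$, and
\item $N_m$ rejects every function that has a circuit of size at most $2^{\delta m}$.
\end{itemize}
The hypothesis \emph{NNP} says that such a property exists for no $\delta>0$.
\end{definition}

We recall why a one-way function secure against polynomial-size circuits implies NNP. It yields pseudorandom functions with $\lambda$-bit keys and circuits of size $\lambda^{O(1)}$~\cite{HILL,GGM}. Restrict them to $m=C\log\lambda$ variables, for a large constant $C$. Then $N_m$ has size polynomial in $\lambda$ and distinguishes them from random functions.

\begin{theorem}\label{thm:worst}
If a bounded-error randomised algorithm decides $L\simby R$ for sparse pairs in time $O(n^{2-\epsilon})$ for some $\epsilon>0$, then NNP is false.
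\end{theorem}

\begin{proof}
Let $A$ be the algorithm and put $\ell=\lfloor2^{\epsilon h/5}\rfloor$. A \emph{job} is a program text together with data, written in at most $2^h$ bits. Apply Theorem~\ref{thm:enc} to the universal program that reads a padded job from $x$ and executes it. Run $A$ on the resulting pair $O(\ell)$ times and take the majority. This gives a procedure $A^*(J;\rho)$, with coins $\rho$, that has two properties.
\begin{itemize}
\item On \emph{every} job $J$ it takes time $\tO(\ell\,2^{(2-\epsilon)h})$.
\item If $J$ halts within $T$ steps, it returns the output of $J$ with error probability at most $2^{-\ell-1}$.
\end{itemize}
It uses fewer than $4^h$ coins, so we regard $\rho$ as a function of $2h$ variables. Call $\rho$ \emph{easy} if it has a circuit of size at most $\ell$. Such a circuit can be written in $\ell^2$ bits, so there are at most $2^{\ell^2}$ easy strings.

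Encode instances of circuit satisfiability so that descriptions can be padded, and so that assigning a variable preserves their length. For $0\le j\le\ell$, let $\Phi_j$ be the set of instances with an $\ell$-bit description and $j$ unassigned variables. Let $\sat(\varphi)$ be $1$ if $\varphi$ is satisfiable and $0$ otherwise. We show that for every large $h$ there is a circuit of size $2^{O(h)}$ that does one of the following:
\begin{enumerate}
\item[(a)] it accepts at least half of all $\rho$ and rejects every easy $\rho$;
\item[(b)] it computes $\sat$ on all instances with an $\ell$-bit description.
\end{enumerate}

\emph{The jobs.} Let $\Lambda_0,\dots,\Lambda_{j-1}$ be lists of $20\ell+1$ easy strings each, given by their circuits. For $\varphi\in\Phi_j$, the job $J_j(\varphi)$ consists of a fixed program $E$. Its data are $\ell$, $j$, $\varphi$, these lists, and a copy of the text of $E$. If $j=0$, then $E$ evaluates $\varphi$. Otherwise it forms the instances $\varphi_0,\varphi_1\in\Phi_{j-1}$ by assigning the first unassigned variable, and outputs
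\[
\bigvee_{b\in\bits}\ \operatorname*{majority}_{\rho\in\Lambda_{j-1}}\ A^*\bigl(J_{j-1}(\varphi_b);\rho\bigr).
\]
Each coin is computed from the circuit of $\rho$ when it is needed. The job has length $O(\ell^4)\le2^h$. It writes down the jobs $J_{j-1}(\varphi_b)$ but does not execute them. So for every $j\le\ell$ and every choice of lists, it halts within
\[
\tO(\ell^3\,2^{(2-\epsilon)h})\le T
\]
steps.

\emph{Choosing the lists.} Say that $J_j$ is \emph{correct} if $J_j(\varphi)$ outputs $\sat(\varphi)$ for all $\varphi\in\Phi_j$. Clearly $J_0$ is correct. Suppose that $j<\ell$ and that $\Lambda_0,\dots,\Lambda_{j-1}$ make $J_j$ correct. If $\Phi_j$ is empty, so is $\Phi_{j+1}$, and any $\Lambda_j$ will do. Otherwise consider the zero-sum game in which one player picks an easy $\rho$ and the other picks $\varphi\in\Phi_j$. The first player wins if $A^*(J_j(\varphi);\rho)=\sat(\varphi)$. We apply the minimax theorem and sample from an optimal strategy, as in~\cite{LY}.

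Suppose the first player has a mixed strategy that wins against every $\varphi$ with probability at least $2/3$. Draw $20\ell+1$ strings from it. By Hoeffding's inequality, their majority is wrong on a given $\varphi$ with probability at most $\exp(-20\ell/18)<2^{-\ell}$. Since $|\Phi_j|\le2^\ell$, some list $\Lambda_j$ has the right majority on all of $\Phi_j$. This list makes $J_{j+1}$ correct.

Otherwise there is a distribution on $\Phi_j$ against which every easy $\rho$ loses with probability more than $1/3$. A given easy $\rho$ wins against all of $2\ell^2$ independent samples with probability at most $(4/9)^{\ell^2}<2^{-\ell^2}$. So there is a set $S\subseteq\Phi_j$ of at most $2\ell^2$ instances such that every easy $\rho$ loses against one of them. Consider the test
\[
A^*(J_j(\varphi);\rho)=\sat(\varphi)\quad\text{for all }\varphi\in S.
\]
With the jobs and the answers hard-wired, this is a circuit of size $2^{O(h)}$ with input $\rho$. It rejects every easy string. Since $J_j$ is correct, it rejects a uniform string with probability at most $|S|2^{-\ell-1}\le1/2$. So (a) holds.

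If this second case never occurs, then $J_0,\dots,J_\ell$ are all correct. Converting them to circuits gives (b).

\emph{The natural property.} There is an absolute constant $c_1\ge1$ with the following property. From a truth table on $k$ variables one can compute, in time $2^{O(k)}$, an instance of at most $2^{c_1k}$ bits that is satisfiable exactly if the table has a circuit of size at most $2^{k/2}$. In case (b) take $k=\lfloor(\log_2\ell)/c_1\rfloor$. We obtain a circuit of size $2^{O(h)}$ that accepts exactly the tables without such a circuit. By counting, these are at least half of all tables.

Thus in both cases we have a test of size $2^{O(h)}$ for functions of some number $k\le2h$ of variables. It accepts at least half of them, and rejects those with circuits of size at most $2^{\eta h}$, where $\eta>0$ depends only on $\epsilon$. Given a function of $m$ variables, put $h=\lfloor m/2\rfloor$, set all but $k$ variables to $0$, and apply the test. Restriction does not increase circuit size, and it maps uniform functions to uniform functions. This is a natural property against size $2^{\eta m/3}$.
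\end{proof}

\section{One-way functions imply that simulation is quadratic on average}\label{sec:avg}

The instances in the last proof depend on the algorithm, and the proof does not say how to find them. In this section we give one explicit distribution that is hard for all algorithms.

A polynomial-time function $f$ is \emph{one-way} if every probabilistic polynomial-time algorithm, given $1^\lambda$ and $f(s)$ for a uniform $s\in\bits^\lambda$, finds a preimage with probability $\lambda^{-\omega(1)}$. We use two standard results. Here $\langle\cdot,\cdot\rangle$ is the inner product modulo two.

\begin{theorem}[{\cite{HILL}; see also \cite[Section 3.3]{Gol}}]\label{thm:prg}
If one-way functions exist, there is a deterministic generator $G$ that expands a seed $s\in\bits^\lambda$ into an unbounded stream $G(s)$, in $\lambda^{O(1)}$ steps per bit, such that every probabilistic algorithm running in time polynomial in $\lambda$ distinguishes $G(s)$, for uniform $s$, from a uniform stream with advantage $\lambda^{-\omega(1)}$.
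\end{theorem}

This remains true for distinguishers with $O(\log\lambda)$ bits of advice. An algorithm without advice can estimate by sampling the signed advantage of every advice string, and then use the best one.

\begin{theorem}[\cite{GL}]\label{thm:gl}
There is a randomised algorithm that, given $m$, $\gamma$ and oracle access to $f\colon\bits^m\to\bits$, runs in time $(m/\gamma)^{O(1)}$ and outputs a list of strings. Every $V$ with $\Pr_r[f(r)=\langle V,r\rangle]\ge\frac12+\gamma$ is in the list with probability at least $1/2$.
\end{theorem}

We now define the instances. Number the programs by their texts. A \emph{type} is a triple $(e,\ell,j)$ where $1\le e\le h$, the number $\ell$ is a power of two with $2\le\ell\le2^{h/13}$, and $0\le j<\ell$. For $y\in\bits^{\ell^5}$, let $\val_{e,\ell,j}(y)$ be the output of program number $e$ on input $(e,\ell,j,y)$, provided it halts within $T/\ell^7$ steps and outputs $\ell^5$ bits. Otherwise let it be $0^{\ell^5}$.

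For each type, reserve in $x$ a total of $\ell^6$ pairs $(y,r)$ of $\ell^5$-bit blocks, all disjoint. This takes at most $4h\,2^{12h/13}\le2^h$ bits. Put
\[
F(x)=\bigoplus_{(e,\ell,j)}\ \bigoplus_{(y,r)\text{ of type }(e,\ell,j)}\langle\val_{e,\ell,j}(y),r\rangle .
\]
Computing $F$ takes at most $T$ simulated steps for each $(e,\ell)$, so at most $h^2T$ in all. From now on $(L_h(x),R_h)$ is the pair that Theorem~\ref{thm:enc} gives for the program computing $F$. Thus $L_h(x)\simby R_h$ if and only if $F(x)=1$.

Let $A$ be a randomised algorithm running in time $O(n^{2-\epsilon})$. Say that $A$ \emph{succeeds at $(h,\ell)$} if it decides $L_h(x)\simby R_h$ correctly with probability at least $\frac12+\frac1\ell$, over a uniform $x$ and its coins. Call a procedure \emph{fast} if it always runs in time $\ell^{O(1)}\cdot\tO(2^{(2-\epsilon)h})$, where the exponent of $\ell$ is an absolute constant. All procedures below take $h,e,\ell,j$ as parameters, and $\ell$ is sufficiently large. The first step combines Theorem~\ref{thm:gl} with Yao's direct product argument~\cite{Yao}.

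\begin{lemma}\label{lem:list}
There is a fast randomised procedure $B$ that, given a type $(e,\ell,j)$ and $y\in\bits^{\ell^5}$, outputs a list of $\ell^{O(1)}$ strings. If $A$ succeeds at $(h,\ell)$ and $y$ is uniform, the list contains $\val_{e,\ell,j}(y)$ with probability at least $1-\ell^{-5}$.
\end{lemma}

\begin{proof}
Put $k=\ell^6$. Let $Y=(y_1,\dots,y_k)$ be the $y$-blocks of the given type, $V(Y)$ the concatenation of their values, and $r$ the concatenation of their $r$-blocks. Let $\zeta$ consist of the rest of $x$ and the coins of $A$. For fixed $(Y,\zeta)$, the bit $F(x)$ is $\langle V(Y),r\rangle$ plus a constant, and the answer of $A$ is a function of $r$. This function can be evaluated in time $\tO(2^{(2-\epsilon)h})$.

Suppose $A$ succeeds. By averaging, for at least a fraction $1/\ell$ of all $(Y,\zeta)$, its answer is right for at least a fraction $\frac12+\frac1{2\ell}$ of all $r$. On input $Y$, let $B_0$ draw $\zeta$ and apply Theorem~\ref{thm:gl} to the answer of $A$ and to its complement. Say that $B_0$ \emph{hits} if $V(Y)$ is in one of the two lists. For uniform $Y$ it hits with probability at least $1/(2\ell)$.

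The procedure $B$ performs $\ell^9$ independent rounds. In each it puts $y$ at a uniform index $i$ of $Y$, fills the other entries uniformly, runs $B_0$, and outputs block $i$ of every string listed. Let $p(y)$ be the probability of a hit in one round. Call $y$ \emph{bad} if $p(y)<1/(4\ell k)$, and let $\nu$ be the fraction of bad strings. For uniform $Y$,
\begin{align*}
\frac1{2\ell}&\le\Pr[\text{no $y_i$ is bad}]+\sum_{i=1}^k\Pr[\text{$B_0$ hits and $y_i$ is bad}]\\
&=(1-\nu)^k+k\,\mathbb{E}_y\bigl[p(y)\mathbf{1}_{y\text{ bad}}\bigr]\ \le\ \exp(-\nu k)+\frac1{4\ell}.
\end{align*}
Hence $\nu\le\ln(4\ell)/\ell^6$. If $y$ is not bad, all rounds miss with probability at most $\exp(-\ell^2/4)$. These two quantities add up to less than $\ell^{-5}$.
\end{proof}

As $B$ works only on random inputs, we replace satisfiability by an algebraic version. Let $\F$ be the field with $2^\ell$ elements, which can be constructed deterministically in time $\ell^{O(1)}$~\cite{Sho}. Take variables $\xi_1,\dots,\xi_\ell$ and $\omega_1,\dots,\omega_\ell$, and a variable $c_C$ for each of the $8\ell^3$ ordered clauses $C$ of three literals over the $\xi_i$. Let $v_C$ be the product of $1+\xi_i$ over the positive literals of $C$ and of $\xi_i$ over its negative literals. Define
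\[
g_\ell=\prod_C(1+c_Cv_C)\prod_{i=1}^\ell(1+\xi_i+\omega_i\xi_i),\qquad
g_j=g_{j+1}|_{\xi_{j+1}=0}+g_{j+1}|_{\xi_{j+1}=1}.
\]
Each $g_j$ has total degree at most $D=34\ell^3$. Its $K_j=8\ell^3+\ell+j$ variables are $c,\omega,\xi_1,\dots,\xi_j$. If $c$ is the indicator vector of a 3-CNF formula, then $g_0(c,\omega)$ is the sum of the monomials $\prod_{i:\xi_i=1}\omega_i$ over its satisfying assignments. So it is a nonzero polynomial in $\omega$ exactly if the formula is satisfiable.

For $j<\ell$ and $\alpha\in\F^{K_j}$, let $f_\alpha(X)=g_{j+1}(\alpha,X)$. We write univariate polynomials of degree at most $D$ as strings of $\ell^5$ bits. We read a block $y$ of type $(e,\ell,j)$ as a point $\alpha\in\F^{K_j}$, a seed $s\in\bits^\ell$, and unused bits. For given $h,e,\ell$, call level $j$ \emph{good} if $\val_{e,\ell,j}(y)=f_\alpha$ for all but a fraction $\ell^{-5}$ of the blocks $y$. The next lemma uses the sum-check argument~\cite{LFKN} to choose from the lists, and then self-correction along lines~\cite{Lip}.

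\begin{lemma}\label{lem:eval}
There is a fast randomised procedure $\Eval_j$, for $0\le j\le\ell$, with the following property. If $A$ succeeds at $(h,\ell)$ and the levels $j,\dots,\ell-1$ are good, then for every $\alpha\in\F^{K_j}$ it returns $g_j(\alpha)$ with probability at least $1-2^{-\ell}$.
\end{lemma}

\begin{proof}
First let $\alpha$ be uniform. Draw $\xi_{j+1},\dots,\xi_\ell$ uniformly from $\F$ and put $\alpha_i=(\alpha,\xi_{j+1},\dots,\xi_i)$. For $j\le i<\ell$, extend $\alpha_i$ by fresh random bits to a block of type $(e,\ell,i)$, and run $B$ on it. Compute $\sigma_\ell=g_\ell(\alpha_\ell)$ directly. Then, for $i=\ell-1,\dots,j$, choose in the list for level $i$ a polynomial $f$ of degree at most $D$ with $f(\xi_{i+1})=\sigma_{i+1}$. Put $\sigma_i=f(0)+f(1)$, or $\sigma_i=0$ if there is no such $f$.

Each block is uniform, so the list for level $i$ contains $f_{\alpha_i}$ except with probability $2\ell^{-5}$. This list and $f_{\alpha_i}$ are determined independently of $\xi_{i+1}$. Hence the probability that a different listed polynomial agrees with $f_{\alpha_i}$ at $\xi_{i+1}$ is at most $\ell^{O(1)}D2^{-\ell}$. If neither failure occurs at any level, then downward induction gives $\sigma_i=g_i(\alpha_i)$ for all $i$. So $\sigma_j=g_j(\alpha)$ except with probability $3\ell^{-4}$.

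For arbitrary $\alpha$, draw a uniform $\alpha'\in\F^{K_j}$. Apply the above to $\alpha+\theta\alpha'$ for $D+1$ distinct nonzero $\theta\in\F$, and interpolate at $\theta=0$. Each of these points is uniform, so the error probability is at most $3(D+1)\ell^{-4}\le1/3$. Return the most frequent result of $O(\ell)$ repetitions.
\end{proof}

\begin{theorem}\label{thm:avg}
Suppose that one-way functions exist. For every $\epsilon>0$ there is a $\delta>0$ such that, for every randomised algorithm $A$ running in time $O(n^{2-\epsilon})$ and all sufficiently large $h$,
\[
\Pr\bigl[A\text{ decides }L_h(x)\simby R_h\text{ correctly}\bigr]\le\tfrac12+n_h^{-\delta}.
\]
The probability is over a uniform $x\in\bits^{2^h}$ and the coins of $A$.
\end{theorem}

\begin{proof}
For $j<\ell$, let $\Next_j(\alpha)$ run $\Eval_{j+1}$ on $(\alpha,\theta)$ for $D+1$ distinct $\theta\in\F$ and output the interpolating polynomial. This procedure is fast. If $A$ succeeds at $(h,\ell)$ and all levels above $j$ are good, it outputs $f_\alpha$ except with probability $\tau=(D+1)2^{-\ell}$.

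Let $E$ be the program that, on input $(e,\ell,j,y)$, reads $\alpha$ and $s$ from $y$ and runs $\Next_j(\alpha)$ with coins $G(s)$. The parameter $e$ is taken from the input, so this definition is not circular. The program takes time $\ell^b\cdot\tO(2^{(2-\epsilon)h})$, where $b$ depends only on $G$.

Put $\ell=2^{\lceil2\delta h\rceil}$. Choose a rational $\delta>0$, depending only on $b$ and $\epsilon$, such that $\ell\le2^{h/13}$ and $\ell^{b+7}\le2^{\epsilon h/2}$ for large $h$. From now on let $e$ be the number of $E$. For large $h$ we have $e\le h$, and $E$ halts within $T/\ell^7$ steps. Therefore
\begin{equation}\label{eq:self}
\val_{e,\ell,j}(y)\text{ is the output of }\Next_j(\alpha)\text{ with coins }G(s).
\end{equation}
Since $2^h\le\ell^{1/(2\delta)}$, fast procedures run in time polynomial in $\ell$.

Suppose the bound in the theorem fails for infinitely many $h$. As $n_h^\delta\le4^{\delta h}\le\ell$, the algorithm $A$ succeeds at $(h,\ell)$ for all large such $h$. There are two cases, and each contradicts Theorem~\ref{thm:prg}.

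\emph{Case 1: for infinitely many of these $h$, some level is not good.} Let $j$ be the largest such level. With advice $(h,j)$, test a stream $\rho$ as follows. Draw $\alpha$ uniformly, run $\Next_j(\alpha)$ once with coins $\rho$ and once with fresh coins, and accept if the outputs differ. All levels above $j$ are good, so a uniform $\rho$ is accepted with probability at most $2\tau$. Level $j$ is not good, so by~\eqref{eq:self} the stream $G(s)$ is accepted with probability at least $\ell^{-5}-\tau$. This breaks $G$ for infinitely many seed lengths $\ell$.

\emph{Case 2: for infinitely many of these $h$, all levels are good.} Given a 3-CNF formula on $\ell$ variables with indicator vector $c$, draw $\omega\in\F^\ell$ uniformly and test whether $\Eval_0(c,\omega)\ne0$. By Lemma~\ref{lem:eval} and the Schwartz--Zippel lemma, this decides satisfiability with error at most $(\ell+1)2^{-\ell}$.

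By the Cook--Levin theorem, there is a constant $c_2$ for which the following holds with $\lambda=\lfloor\ell^{1/c_2}\rfloor$. The statement that a given $2\lambda$-bit string is a prefix of $G(s)$ for some $s\in\bits^\lambda$ can be written, in polynomial time, as a 3-CNF formula on $\ell$ variables. The statement always holds for a prefix of $G(s)$, and it holds with probability at most $2^{-\lambda}$ for a uniform string. So with advice $h$ we break $G$ for infinitely many seed lengths $\lambda$.
\end{proof}

Both theorems carry over to simulation equivalence by the gadget of Groote and Martens~\cite{GM}. Given a sparse pair $(L,R)$ with initial states $s_0$ and $t_0$, let $M(L,R)$ be their disjoint union with two new states $s,t$ and the transitions $s\step{0}s_0$, $s\step{0}t_0$ and $t\step{0}t_0$.

\begin{corollary}\label{cor:eq}
Let $\epsilon>0$. Under NNP, no bounded-error randomised algorithm decides simulation equivalence in time $O(n^{2-\epsilon})$ on LTSs with two labels and out-degree at most two. If one-way functions exist, the bound of Theorem~\ref{thm:avg} also holds for deciding whether $s$ and $t$ are simulation equivalent in $M(L_h(x),R_h)$.
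\end{corollary}

\begin{proof}
We always have $t\simby s$, while $s\simby t$ holds exactly if $s_0\simby t_0$. So an algorithm for the equivalence gives one for $L\simby R$ with the same success probability and linear extra time. Now apply Theorems~\ref{thm:worst} and~\ref{thm:avg}.
\end{proof}

Two questions remain. We do not know whether NNP can be weakened to $\mathrm{NP}\not\subseteq\mathrm{P}/\mathrm{poly}$. We also do not know whether our bounds hold when both systems are deterministic. That problem lies in NL, so an analogue of Theorem~\ref{thm:enc} is not to be expected, and a different idea seems to be needed.

\begin{thebibliography}{99}\small
\bibitem{AIK} A. Adachi, S. Iwata, T. Kasai. Some combinatorial game problems require $\Omega(n^k)$ time. \emph{J. ACM} 31(2), 1984.
\bibitem{ABK} E. Allender, H. Buhrman, M. Kouck\'y, D. van Melkebeek, D. Ronneburger. Power from random strings. \emph{SIAM J. Comput.} 35(6), 2006.
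\bibitem{BM} A. R. Balasubramanian, R. Majumdar. Pushdown reachability requires $N^2$ time on multitape Turing machines. arXiv:2611.27814, 2026.
\bibitem{BRSV} M. Ball, A. Rosen, M. Sabin, P. N. Vasudevan. Average-case fine-grained hardness. \emph{STOC}, 2017.
\bibitem{Ber} C. Berkholz. Lower bounds for existential pebble games and $k$-consistency tests. \emph{Log. Methods Comput. Sci.} 9(4), 2013.
\bibitem{BP} B. Bloom, R. Paige. Transformational design and implementation of a new efficient solution to the ready simulation problem. \emph{Sci. Comput. Program.} 24(3), 1995.
\bibitem{CR} M. Cairo, R. Rizzi. The complexity of simulation and matrix multiplication. arXiv:1605.02156, 2016.
\bibitem{CT} L. Chen, R. Tell. Simple and fast derandomization from very hard functions: eliminating randomness at almost no cost. \emph{STOC}, 2021.
\bibitem{GGH} M. Goldmann, P. Grape, J. H{\aa}stad. On average time hierarchies. \emph{Inf. Process. Lett.} 49(1), 1994.
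\bibitem{Gol} O. Goldreich. \emph{Foundations of Cryptography, Volume 1}. Cambridge University Press, 2001.
\bibitem{GGM} O. Goldreich, S. Goldwasser, S. Micali. How to construct random functions. \emph{J. ACM} 33(4), 1986.
\bibitem{GL} O. Goldreich, L. A. Levin. A hard-core predicate for all one-way functions. \emph{STOC}, 1989.
\bibitem{GM} J. F. Groote, J. Martens. A quadratic lower bound for simulation. arXiv:2411.14067, 2024.
\bibitem{HILL} J. H{\aa}stad, R. Impagliazzo, L. A. Levin, M. Luby. A pseudorandom generator from any one-way function. \emph{SIAM J. Comput.} 28(4), 1999.
\bibitem{Hea} D. Heath. Parallel RAM from cyclic circuits. arXiv:2309.05133, 2023.
\bibitem{HKO} D. Heath, V. Kolesnikov, R. Ostrovsky. Tri-state circuits: a circuit model that captures RAM. \emph{CRYPTO}, 2023.
\bibitem{HHK} M. R. Henzinger, T. A. Henzinger, P. W. Kopke. Computing simulations on finite and infinite graphs. \emph{FOCS}, 1995.
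\bibitem{IW} R. Impagliazzo, A. Wigderson. Randomness vs time: derandomization under a uniform assumption. \emph{J. Comput. Syst. Sci.} 63(4), 2001.
\bibitem{Kab} V. Kabanets. Easiness assumptions and hardness tests: trading time for zero error. \emph{J. Comput. Syst. Sci.} 63(2), 2001.
\bibitem{Lip} R. J. Lipton. New directions in testing. In \emph{Distributed Computing and Cryptography}, DIMACS Series 2, 1991.
\bibitem{LY} R. J. Lipton, N. E. Young. Simple strategies for large zero-sum games with applications to complexity theory. \emph{STOC}, 1994.
\bibitem{LFKN} C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. \emph{J. ACM} 39(4), 1992.
\bibitem{Mil} R. Milner. An algebraic definition of simulation between programs. \emph{IJCAI}, 1971.
\bibitem{OW} M. de Oliveira Oliveira, M. Wehar. On the fine grained complexity of finite automata non-emptiness of intersection. \emph{DLT}, 2020.
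\bibitem{OAI} OpenAI. The Exponential Time Hypothesis is false. Preprint, October 2026. Cited as reported by G. Zhou, arXiv:2611.07308.
\bibitem{PP} R. Paturi, P. Pudl\'ak. On the complexity of circuit satisfiability. \emph{STOC}, 2010.
\bibitem{RR} A. A. Razborov, S. Rudich. Natural proofs. \emph{J. Comput. Syst. Sci.} 55(1), 1997.
\bibitem{Sho} V. Shoup. New algorithms for finding irreducible polynomials over finite fields. \emph{Math. Comp.} 54, 1990.
\bibitem{TV} L. Trevisan, S. Vadhan. Pseudorandomness and average-case complexity via uniform reductions. \emph{Comput. Complexity} 16(4), 2007.
\bibitem{Weh} M. Wehar. \emph{On the Complexity of Intersection Non-Emptiness Problems}. PhD thesis, University at Buffalo, 2016.
\bibitem{Wil} R. R. Williams. Self-improvement for circuit-analysis problems. \emph{STOC}, 2024.
\bibitem{Yao} A. C. Yao. Theory and applications of trapdoor functions. \emph{FOCS}, 1982.
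\end{thebibliography}
\end{document}
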